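# Optimal Exact Generalization Guarantees for Wasserstein Distributionally Robust Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The empirical Wasserstein robust risk bounds the true risk exactly, even under a distribution shift, once the radius exceeds the size of the shift by a sufficient margin. For general losses, the known margins of order $n^{-1/2}$ contain unknown constants, require nondegeneracy, and cover only part of the range of radii. We compute a margin from the sample alone. On a compact space, it is valid for every distribution, every class of continuous losses and all radii at once. It matches the smallest two-sided margin up to a constant factor and a dimension-free additive term. For smooth models, we identify the optimal constant in front of $n^{-1/2}$ and attain it without losing finite-sample validity. We also show that the rate $n^{-1/2}$ holds up to the critical radius, and that the sharp rate beyond it is $n^{-2/d}$ in dimension $d\ge5$.

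## 1 Introduction

### 1.1 Generalization and the radius of Wasserstein robust models

Consider a class of losses $\mathcal F$ and $n$ independent samples from an unknown distribution $P$, with empirical distribution $\hat P_n$. Wasserstein distributionally robust optimization (WDRO) evaluates a loss $f$ by $\hat R_\rho(f)$, its largest expectation within Wasserstein distance $\rho$ of $\hat P_n$. This objective can certify performance with no additive error:
$$\hat R_\rho(f)\ge \mathbb E_Q[f]\qquad\text{for all } f\in\mathcal F\text{ and all }Q\text{ with }W(P,Q)\le\rho-r. \tag{1}$$
We call $r$ the *margin*. It is the part of the radius that pays for sampling error, and the rest protects against shifts.

A bound on $W(P,\hat P_n)$ is a valid margin, but it typically decays like $n^{-1/d}$ in dimension $d$ (Mohajerin Esfahani and Kuhn, 2018). Azizian, Iutzeler and Malick (2023, Theorem 3.1), hereafter AIM, proved (1) with confidence $1-\delta$ and $r=O(\sqrt{(1+\log(1/\delta))/n})$. They also proved a matching reverse inequality. Their theorem concerns the quadratic cost and smooth losses with nondegenerate gradients and quadratic growth around their maximizers. It applies to radii below half of a critical radius $\rho_c$.

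Three questions remain:

- The constants depend on $P$, and AIM leave the selection of the radius open. Can the margin be computed from the data?
- What is the smallest valid margin?
- What happens at larger radii?

### 1.2 Contributions and related works

We answer these questions as follows.

- **A data-driven margin.** An explicit statistic $\hat\rho_n$ makes (1) and its reverse hold simultaneously for all radii. No smoothness, nondegeneracy, growth or complexity condition is needed (Theorem 3.1).
- **Optimality for each model and distribution.** This statistic matches the best margin available to an oracle who knows $P$, up to a constant factor and a dimension-free additive term (Theorem 3.2).
- **The sharp range.** The margin is $O(n^{-1/2})$ up to $\rho_c$, without a growth condition. Just above $\rho_c$, it can have order $n^{-2/d}$ for a smooth model with one parameter (Theorem 3.4).
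- **The sharp constant.** In the smooth setting of AIM, $\sqrt n$ times the best margin converges to a quantile of an explicit Gaussian supremum. A second statistic, also valid in finite samples, attains this limit (Theorem 3.5).

The closest extension of AIM is by Le and Malick (2025), who allow general costs and nonsmooth losses. Their constants still depend on $P$, they need finite entropy and $\rho_c>0$, and their two-sided bounds stop at a quarter of the critical transport budget. Exact bounds for linear models go back to Shafieezadeh-Abadeh et al. (2019). Bounds with additive errors are given by Lee and Raginsky (2018), An and Gao (2021), Gao (2023), Birrell and Shen (2026), and Li et al. (2026).

Blanchet, Kang and Murthy (2019) and Blanchet, Murthy and Si (2022) calibrate a vanishing radius asymptotically, with the aim of covering an optimal parameter. We use an inequality version of their profile function. Figueiredo et al. (2026) and Guo (2026) use data to calibrate balls that contain $P$. Our margin instead depends on $\mathcal F$, which is how it can avoid the curse of dimensionality. The probabilistic ideas that we borrow are credited in Section 3.4.

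Section 2 fixes the setting, Section 3 states and discusses the results, and Section 4 gives examples. All proofs are in the appendices.

## 2 Setup and Assumptions

### 2.1 Robust risk functions

Let $c$ be a cost on the sample space $\Xi$ and let $p\ge1$. We write $Qf=\int f\,dQ$ and set
$$W(Q,Q')=\Big(\min_\pi\int c\,d\pi\Big)^{1/p},\qquad R^Q_\rho(f)=\max\{Q'f:\ W(Q,Q')\le\rho\},$$
where $\pi$ ranges over the couplings of $Q$ and $Q'$. The true and empirical robust risks are $R_\rho=R^P_\rho$ and $\hat R_\rho=R^{\hat P_n}_\rho$. AIM take $c=\frac12\|\xi-\zeta\|^2$ and $p=2$. Le and Malick take a general cost and $p=1$.

### 2.2 The smallest margin

Fix a bound $\bar\rho\in(0,\infty]$ on the radii of interest. The choice $\bar\rho=\infty$ covers all radii. Let $\Delta(Q,Q')$ be the smallest $r\ge0$ such that
$$R^Q_\rho(f)\le R^{Q'}_{\rho+r}(f)\quad\text{and}\quad R^{Q'}_\rho(f)\le R^{Q}_{\rho+r}(f)\qquad\text{for all }f\in\mathcal F,\ 0\le\rho<\bar\rho-r. \tag{2}$$
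For $(Q,Q')=(P,\hat P_n)$, the first inequality is (1), and the second limits the conservatism of the certificate. AIM write the admissible shifts as $W^2(P,Q)\le\rho(\rho-\rho_n)$. Since $\rho(\rho-2r)\le(\rho-r)^2$, a margin $r$ gives their conclusion with $\rho_n=2r$.

Our benchmark is the *oracle margin*
$$\rho_n^\star(P,\delta)=\min\{r\ge0:\ \Pr(\Delta(P,\hat P_n)\le r)\ge1-\delta\}.$$
No deterministic margin valid for (2) with confidence $1-\delta$ can be smaller, whatever is known about $P$ and $\mathcal F$.

### 2.3 Blanket assumptions

**Assumption 1.** The space $\Xi$ is compact metric. The cost is continuous, nonnegative and zero on the diagonal, with $D=(\max c)^{1/p}>0$. The losses are continuous, and the samples $\xi_1,\dots,\xi_n$ are i.i.d. with law $P$.

This assumption is in force throughout. For $\delta\in(0,1)$, we put
$$\ell=\lceil\log(1/\delta)\rceil,\qquad \eta_n=D\,(\ell/n)^{1/\max(p,2)}.$$

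## 3 Main results and discussions

### 3.1 Exact guarantees with a data-driven margin

Suppose that $n\ge32\ell$ and let $b=\lfloor n/(32\ell)\rfloor$. Set aside $16\ell$ disjoint blocks of $b$ indices, and let $A$ be the set of remaining indices. Let $\mathcal S$ be the family of unions of exactly $4\ell$ blocks. Writing $\hat P_S$ for the empirical distribution on an index set $S$, define
$$\hat\rho_n=\Delta(\hat P_n,\hat P_A)+\max_{S\in\mathcal S}\Delta(\hat P_A,\hat P_S)+7D\,b^{-1/\max(p,2)}. \tag{3}$$
If $n<32\ell$, put $\hat\rho_n=D$. No unknown quantity appears in this definition.

**Theorem 3.1.** *With probability at least $1-\delta$, we have $\Delta(P,\hat P_n)\le\hat\rho_n$. On this event, for all $f\in\mathcal F$ and all $\rho\in[\hat\rho_n,\bar\rho)$,*
$$\hat R_\rho(f)\ge Qf\qquad\text{whenever } W(P,Q)\le\rho-\hat\rho_n .$$
*In particular, $\hat R_\rho(f)\ge Pf$.*

The event does not depend on $\rho$, so the radius may be chosen after seeing the data. For instance, take $\bar\rho=\infty$ and a shift size $s\ge0$. On this event, any minimizer $\hat f$ of $\hat R_{s+\hat\rho_n}$ satisfies
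$$R_s(\hat f)\le\hat R_{s+\hat\rho_n}(\hat f)\le\inf_{f\in\mathcal F}R_{s+2\hat\rho_n}(f).$$

The next result compares $\hat\rho_n$ with the oracle, still under Assumption 1 alone.

**Theorem 3.2.** *Each of the following bounds holds with probability at least $1-\delta$.*

*(a) For every $\bar\rho$,*
$$\hat\rho_n\le4\max_{n/16\le k\le n}\rho_k^\star(P,e^{-11\ell})+56\,\eta_n .$$

*(b) If $\bar\rho=\infty$ and $\delta\le1/20$, then, for a universal constant $C$,*
$$\hat\rho_n\le Cp\,\big(\rho_n^\star(P,2\delta)+\eta_n\big).$$

Part (b) also compares $\hat\rho_n$ with any other data-driven rule. Suppose that, under $P$, a rule is a valid margin for (2) with probability $1-\delta$ and is at most $r$ with probability $1-\delta$. Then $\rho^\star_n(P,2\delta)\le r$, so $\hat\rho_n\le Cp(r+\eta_n)$ with probability $1-\delta$.

Neither the additive term nor the two-sided benchmark can be dropped. Call a statistic $r_n$ *honest* if, under every $P$, the inequalities $\hat R_{r_n}(f)\ge Pf$ hold for all $f\in\mathcal F$ with probability at least $1-\delta$.

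**Proposition 3.3.** *There are finite sample spaces with $D=1$ on which the following hold.*

*(a) For some $\mathcal F$ and $P$, we have $\rho^\star_n(P,\delta)=0$, but every honest statistic is almost surely at least $(1-\delta^{1/n})^{1/p}$.*

*(b) For each integer $N>n$, there are $\mathcal F$ and $P$ such that (1) always holds with $r=N^{-1/p}$. Yet every honest statistic is at least $(1-n/N)^{1/p}$ with probability at least $1-\delta-n^2/N$.*

By (a), the order of $\eta_n$ is optimal when $p\ge2$ and $1\le\log(1/\delta)\le n$. By (b), no honest rule can adapt in general to the best one-sided margin.

### 3.2 The range of dimension-free margins

We now bound the oracle margin. Let $N(\varepsilon,\mathcal F)$ denote covering numbers in the uniform norm.

**Assumption 2.** $\int_0^\infty\sqrt{\log N(\varepsilon,\mathcal F)}\,d\varepsilon<\infty$.

This integral also enters the constants of AIM. We state its finiteness separately because, for $d\ge4$, it does not follow from bounded Lipschitz gradients.

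**Assumption 3.** Either $p=1$, or there are $\alpha,L,\rho_0>0$ such that $\alpha\rho\le R_\rho(f)-R_0(f)\le L\rho$ for all $f\in\mathcal F$ and $\rho\le\rho_0$.

**Assumption 4 (Smooth models).** The set $\Xi\subset\mathbb R^d$ is convex and contains $\operatorname{supp}P$ in its interior, $c=\frac12\|\xi-\zeta\|^2$, and $p=2$. The gradients of the losses are uniformly bounded and uniformly Lipschitz, and $\inf_{f}P\|\nabla f\|^2>0$.

Assumption 4 follows from Assumptions 1–4 of AIM, and it implies our Assumption 3. Their Assumption 5 implies, with $\beta=2$, the growth condition
$$\max f-f(\zeta)\ge\gamma_0\operatorname{dist}(\zeta,\arg\max f)^\beta\qquad\text{for all }f\in\mathcal F,\ \zeta\in\Xi, \tag{4}$$
where $\gamma_0>0$ and $\beta\ge2$. We define the critical radius, with $\sup\emptyset=0$, by
$$\rho_c=\sup\Big\{\rho\ge0:\ \inf_{f\in\mathcal F}\big(\max f-R_\rho(f)\big)>0\Big\}.$$
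It agrees with that of AIM when $\mathcal F$ is compact or satisfies (4). These comparisons are checked in Appendix D.1.

**Theorem 3.4.** *Let Assumption 2 hold. Below, $C$ does not depend on $n$ or $\delta$.*

*(a) Under Assumption 3, for every $\bar\rho<\rho_c$, we have $\rho^\star_n(P,\delta)\le C\sqrt{\ell/n}$.*

*(b) Under Assumption 4 and (4), if $N(\varepsilon,\mathcal F)$ is polynomially bounded in $1/\varepsilon$, the same bound holds with $\bar\rho=\infty$.*

*(c) Under Assumption 4 with $d\ge5$, for $\bar\rho=\infty$,*
$$\rho^\star_n(P,\delta)\le C\big(n^{-2/d}+\sqrt{\ell/n}\big).$$
*Conversely, for each $d\ge5$, some one-parameter $C^\infty$ model satisfying these assumptions has $\liminf_n n^{2/d}\rho^\star_n(P,\delta)>0$ for every $\bar\rho>\rho_c$ and every $\delta$.*

By Theorem 3.2(a), these upper bounds pass to $\hat\rho_n$, up to a multiple of $\eta_n$. In the setting of AIM, we thus recover their rate with a computable margin, on twice their range, and for all radii at once.

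For parametric models, AIM's growth condition and upper limit on the radius are therefore alternatives: either one suffices. Part (c) shows that they cannot both be removed. In its example, the inequality that fails is (1) itself.

### 3.3 The optimal constant for smooth models

Define the dual generator and the set of optimal multipliers by
$$\phi_{f,\lambda}(\xi)=\max_{\zeta\in\Xi}\{f(\zeta)-\lambda c(\xi,\zeta)\},\qquad \Lambda_Q(f,\rho)=\operatorname*{arg\,min}_{\lambda\ge0}\{\lambda\rho^p+Q\phi_{f,\lambda}\}.$$
Let $G$ be the centered Gaussian process indexed by $(f,\lambda)$ with covariance $\operatorname{Cov}_P(\phi_{f,\lambda},\phi_{g,\lambda'})$.

Take $\tau_n\to0$ such that $\Pr(W(P,\hat P_n)\ge\tau_n)\le\delta/n$ for every $P$. For compact $\Xi\subset\mathbb R^d$, Fournier and Guillin (2015) provide such a sequence depending only on $\Xi$ and $\delta$. For $n\ge2$, define the statistic
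$$\tilde\rho_n=\sup\{\rho_n^\star(Q,\delta-\delta/n):\ W(Q,\hat P_n)<\tau_n\}.$$

**Theorem 3.5.** *For every $P$ and $n\ge2$, we have $\Delta(P,\hat P_n)\le\tilde\rho_n$ with probability at least $1-\delta$.*

*Let Assumptions 2 and 4 hold, and take $\mathcal F$ closed, without loss of generality. For all but countably many $\bar\rho\in(0,\rho_c)$,*
$$\sqrt n\,\Delta(P,\hat P_n)\ \Rightarrow\ Z=\sup\Big\{\frac{|G(f,\lambda)|}{2\lambda\rho}:\ f\in\mathcal F,\ 0<\rho\le\bar\rho,\ \lambda\in\Lambda_P(f,\rho)\Big\}.$$
*If $q_\delta$ is the $(1-\delta)$-quantile of $Z$, then, almost surely,*
$$\lim_n\sqrt n\,\rho^\star_n(P,\delta)=\lim_n\sqrt n\,\tilde\rho_n=\lim_n\sqrt n\,\rho^\star_n(\hat P_n,\delta)=q_\delta .$$

To first order, not knowing $P$ costs nothing, even when finite-sample validity is required for all distributions. The slow radius $\tau_n$ does not appear in the limit. The last quantity, $\rho^\star_n(\hat P_n,\delta)$, is the ordinary bootstrap quantile of $\Delta$. It is simpler to compute than $\tilde\rho_n$, but our guarantee for it is only asymptotic.

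### 3.4 Idea of the proofs

**Duality and profiles.** For $\rho>0$, strong duality (Blanchet and Murthy, 2019) states that
$$R^Q_\rho(f)=\inf_{\lambda>0}\{\lambda\rho^p+Q\phi_{f,\lambda}\}. \tag{5}$$
We study the inverse of this function of $\rho$, namely the radius needed to raise the loss to a level $a\le\max f$:
$$w_Q(f,a)=\min\{W(Q,Q'):\ Q'f\ge a\}.$$
The margin $\Delta$ is the uniform distance between these profiles, truncated at $\bar\rho$. In particular, it is a pseudometric.

**Validity.** Given $\hat P_A$, a single pair $(f,a)$ nearly attains $\Delta(P,\hat P_A)$. With constant probability, an independent block has a profile at $(f,a)$ almost as far from that of $\hat P_A$. Some union of blocks therefore reveals the discrepancy, and no union bound over $\mathcal F$ is needed. Bracketing a parameter by subsample values is an idea of Hartigan (1969), developed by Kuchibhotla et al. (2024). Measuring complexity by comparing two parts of the sample follows Bartlett et al. (2002).

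**Optimality.** When $\bar\rho=\infty$, the function $\Delta^p$ is jointly convex. Together with the triangle inequality, this lets us replace $\Delta$, at a fixed scale, by a seminorm. The inequality of Montgomery-Smith (1993) and the stopping argument of Hoffmann-Jørgensen (1974) then compare sample sizes and confidence levels.

**Rates and constants.** Theorem 3.4(a) bounds the multiplier from below, as do AIM and Le and Malick. The upper bound in (c) uses the entropy of convex potentials, as in Chizat et al. (2020). The validity of $\tilde\rho_n$ is the device of Berger and Boos (1994).

The limit law is a delta method for optimal values, in the spirit of Shapiro (1991). Its main difficulty is that multipliers need not be unique, which usually prevents bootstrap consistency. Here $G$ is affine on each interval of optimal multipliers, so that the supremum over radii depends only on the endpoints.

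**Extension: a dual formula for the margin.** If $p=2$ and $\bar\rho=\infty$, then
$$\Delta(Q,Q')^2=\sup_{f,\ 0<\lambda<\lambda'}\Big(\frac1\lambda-\frac1{\lambda'}\Big)\max\{Q\phi_{f,\lambda'}-Q'\phi_{f,\lambda},\ Q'\phi_{f,\lambda'}-Q\phi_{f,\lambda},\ 0\}.$$
Indeed, the first inequality of (2) says that $R^Q_\rho(f)-\lambda(\rho+r)^2\le Q'\phi_{f,\lambda}$ for all $\rho$ and $\lambda$. It suffices to insert
$$\lambda(\rho+r)^2=\inf_{\lambda'>\lambda}\Big\{\lambda'\rho^2+\frac{r^2}{1/\lambda-1/\lambda'}\Big\}$$
and the conjugate of (5), namely $\sup_\rho\{R^Q_\rho(f)-\lambda'\rho^2\}=Q\phi_{f,\lambda'}$. For fixed $(f,\lambda,\lambda')$, the maximum over $\mathcal S$ in (3) is then found by sorting block averages.

## 4 Examples: parametric models

Let $\mathcal F=\{f(\theta,\cdot):\theta\in\Theta\}$, where $\Theta$ is a compact subset of a Euclidean space and $f$ is jointly Lipschitz. Assumption 2 then holds. We use the quadratic cost on a convex $\Xi$ that contains $\operatorname{supp}P$ in its interior.

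**Example 4.1 (Logistic regression).** Let $f(\theta,\xi)=\log(1+e^{\langle\theta,\xi\rangle})$. If $0\notin\Theta$, Assumption 4 holds and Theorem 3.5 gives the optimal constant. If $0\in\Theta$, then $\rho_c=0$, a case excluded by AIM and by Le and Malick. Theorems 3.1 and 3.2 still apply.

**Example 4.2 (Smooth networks and kernel models).** If $f$ is $C^2$ and no $\nabla_\xi f(\theta,\cdot)$ vanishes $P$-almost everywhere, Assumption 4 follows by compactness. Theorems 3.4(a) and 3.5 apply with no condition on the behavior of the losses near their maximizers.

**Example 4.3 (ReLU regression).** Let $f(\theta,(x,y))=|y-h_\theta(x)|$ for a ReLU network $h_\theta$. For small $\rho$, moving $y$ away from $h_\theta(x)$ by $\sqrt2\rho$ costs $\rho^2$ and gains $\sqrt2\rho$. Together with Lipschitz continuity, this gives Assumption 3 and $\rho_c>0$. Hence $\hat\rho_n=O(\sqrt{\ell/n})$ with probability $1-\delta$ for any $\bar\rho<\rho_c$. With this cost, the theorem of Le and Malick requires a radius of order $n^{-1/4}$.

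## 5 Conclusion and perspectives

The margin needed for exact generalization under shift is a distance between $P$ and $\hat P_n$ that depends on the model. It can be bounded from the sample at essentially its true size. For smooth models, we have also determined its leading constant and the range of radii on which it is free of the dimension.

Several limitations remain. The constant in Theorem 3.2(b) is large. Evaluating $\Delta$ requires a possibly nonconvex maximization over $\mathcal F$, and $\tilde\rho_n$ adds a maximization over distributions, so we make no claim of computational efficiency. Unbounded sample spaces and the entropically regularized models of AIM are not treated here.

# Appendices

Appendix A establishes the basic properties of $\Delta$ and lists the external tools. Appendices B to E prove the results of Section 3 in order.

## A Preliminaries

### A.1 The margin as a distance

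By weak compactness, the extrema defining $R^Q_\rho$ and $w_Q$ are attained, and $R^Q_\rho(f)$ is right-continuous at $\rho=0$. Thus (5) also holds at $\rho=0$. The function $R^Q_\rho(f)$ is continuous, nondecreasing and concave in $\rho^p$, and it equals $\max f$ for $\rho\ge D$.

For $\rho>0$, the set $\Lambda_Q(f,\rho)$ is a nonempty compact interval. By (5), each of its elements $\lambda$ satisfies
$$R^Q_s(f)\le R^Q_\rho(f)+\lambda(s^p-\rho^p)\qquad\text{for all }s\ge0. \tag{6}$$
Since $w_Q(f,a)\le\rho$ is equivalent to $R^Q_\rho(f)\ge a$, (5) also gives
$$w_Q(f,a)^p=\sup_{\lambda>0}\frac{(a-Q\phi_{f,\lambda})_+}{\lambda}. \tag{7}$$

Let $\Psi$ be the family of functions $\psi_{f,\lambda}=(\phi_{f,\lambda}-\max f)/\lambda$, for $f\in\mathcal F$ and $\lambda>0$. They take values in $[-D^p,0]$. They are equicontinuous, because
$$|\psi(\xi)-\psi(\xi')|\le\max_\zeta|c(\xi,\zeta)-c(\xi',\zeta)|.$$
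For a signed measure $\mu$ of zero mass, put $\|\mu\|_\Psi=\sup_{\psi\in\Psi}|\mu\psi|$.

**Lemma A.1.** *We have*
$$\Delta(Q,Q')=\sup_{f\in\mathcal F,\ a\le\max f}\big|w_Q(f,a)\wedge\bar\rho-w_{Q'}(f,a)\wedge\bar\rho\big|,\qquad |w_Q^p-w_{Q'}^p|\le\|Q-Q'\|_\Psi .$$
*Hence $\Delta$ is a weakly continuous pseudometric bounded by $D$, and $\Delta(Q,Q')^p\le\|Q-Q'\|_\Psi$.*

*Proof.* Suppose that the supremum is at most $r$, and let $\rho+r<\bar\rho$. For $a=R^Q_\rho(f)$ we have $w_Q(f,a)\le\rho$. Hence $w_{Q'}(f,a)\le\rho+r$, that is, $R^{Q'}_{\rho+r}(f)\ge a$. By symmetry, (2) holds.

Conversely, assume (2) and let $\rho=w_Q(f,a)$. If $\rho+r<\bar\rho$, then $w_{Q'}(f,a)\le\rho+r$. Otherwise $\bar\rho\le\rho\wedge\bar\rho+r$. In both cases $w_{Q'}\wedge\bar\rho\le w_Q\wedge\bar\rho+r$, and symmetry gives the formula for $\Delta$.

The bound on $|w_Q^p-w_{Q'}^p|$ follows from (7). The remaining claims follow from $|x-y|^p\le|x^p-y^p|$ and the relative compactness of $\Psi$ in $C(\Xi)$. ∎

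In particular, the margins between $P$ and empirical distributions, or between two empirical distributions, are continuous functions of the sample.

**Lemma A.2.** *If $\bar\rho=\infty$, then $\Delta^p$ is jointly convex.*

*Proof.* Let $Q=\sum_i\theta_iQ_i$ and $Q'=\sum_i\theta_iQ_i'$ be finite mixtures, and put $r_i=\Delta(Q_i,Q_i')$. Fix $(f,a)$, and let $Q(d\xi)K(\xi,d\zeta)$ be a coupling that attains $w_Q(f,a)$. Let $a_i$ and $\rho_i^p$ be the expectations of $f(\zeta)$ and $c(\xi,\zeta)$ under $Q_i\otimes K$. Then
$$\sum_i\theta_ia_i\ge a,\qquad \sum_i\theta_i\rho_i^p=w_Q(f,a)^p.$$
Lemma A.1 gives $w_{Q_i'}(f,a_i)\le\rho_i+r_i$. Mixing the corresponding couplings and applying Minkowski's inequality, we get
$$w_{Q'}(f,a)\le\Big(\sum_i\theta_i(\rho_i+r_i)^p\Big)^{1/p}\le w_Q(f,a)+\Big(\sum_i\theta_ir_i^p\Big)^{1/p}.$$
Exchanging $Q$ and $Q'$ completes the proof. ∎

### A.2 External tools

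**(T1) Berry–Esseen inequality.** For i.i.d. sums, it holds with constant $1/2$ (Korolev and Shevtsova, 2012). If the summands lie in $[0,1]$ and the sum has variance $\sigma^2>0$, the standardized sum is therefore within $1/(2\sigma)$ of the standard normal law in Kolmogorov distance.

**(T2) Maximal inequality.** Partial sums of i.i.d. vectors in a separable Banach space satisfy
$$\Pr\big(\max_{k\le n}\|S_k\|>30t\big)\le9\Pr(\|S_n\|>t)$$
(Montgomery-Smith, 1993; de la Peña and Giné, 1999, Theorem 1.1.5).

**(T3) Empirical processes.** Let $\mathcal H$ be a class of continuous functions bounded by $B$, and let $E_n=\sup_{h\in\mathcal H}|(\hat P_n-P)h|$. Up to a universal factor, $\mathbb E E_n$ is bounded by each of
$$\frac1{\sqrt n}\int_0^{2B}\sqrt{1+\log N_{[\,]}(\varepsilon,\mathcal H,L^2(P))}\,d\varepsilon,\qquad \inf_{0\le t\le 2B}\Big\{t+\frac1{\sqrt n}\int_t^{2B}\sqrt{1+\log N(\varepsilon,\mathcal H)}\,d\varepsilon\Big\}.$$
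These are the bracketing and chaining bounds (van der Vaart and Wellner, 1996, Chapters 2.2 and 2.14). By the bounded differences inequality, $E_n\le\mathbb EE_n+B\sqrt{2\ell/n}$ with probability at least $1-\delta$.

**(T4) Convex functions.** A uniformly bounded and uniformly Lipschitz class of convex functions on a cube of $\mathbb R^d$ has $\log N(\varepsilon)\le C\varepsilon^{-d/2}$ (Bronshtein, 1976).

## B From subsamples to the true distribution

We first treat one block and one pair $(f,a)$.

**Lemma B.1.** *The average of $b$ i.i.d. variables with values in an interval of length $J$ is at most its mean plus $2J/b$ with probability at least $1/2$.*

*Proof.* By scaling, take $J=1$, and let $\sigma^2$ be the variance of the sum. If $\sigma\le2$, Cantelli's inequality bounds the failure probability by $\sigma^2/(\sigma^2+4)\le1/2$.

If $\sigma>2$, we use that the normal distribution function is at least $1/2+0.34x$ on $[0,1]$. By (T1), the success probability is at least $1/2+0.68/\sigma-0.5/\sigma\ge1/2$. ∎

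**Lemma B.2.** *Fix $(f,a)$, and put $w=w_P(f,a)$ and $\eta=7Db^{-1/\max(p,2)}$. There are convex sets of distributions $\mathcal C^+$ and $\mathcal C^-$ such that*
$$w_Q(f,a)\ge w-\eta\ \text{ on }\mathcal C^+,\qquad w_Q(f,a)\le w+\eta\ \text{ on }\mathcal C^-.$$
*Each of them contains the empirical distribution $\hat P_b$ of $b$ samples with probability at least $7/16$.*

*Proof.* Put $\epsilon=(D^p/b)^{1/2}$.

*The set $\mathcal C^+$.* If $w=0$, take all distributions. Otherwise, use (7) to choose $\lambda>0$ with $(a-P\phi_{f,\lambda})/\lambda\ge w^p-\epsilon^2$, and let
$$\mathcal C^+=\{Q:\ Q\psi_{f,\lambda}\le P\psi_{f,\lambda}+2\epsilon^2\}.$$
By Lemma B.1, this set contains $\hat P_b$ with probability at least $1/2$. On it, (7) gives $w_Q^p\ge w^p-3\epsilon^2$. Hence $w-w_Q\le3Db^{-1/p}\le\eta$.

*The set $\mathcal C^-$.* Let $s^p=w^p+2\epsilon^2$. Take $\lambda\in\Lambda_P(f,s)$ and a coupling $\pi=P\otimes K$ that attains $R_s(f)$. Then
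$$R_s(f)=\int f(\zeta)\,d\pi\le\int\big(\phi_{f,\lambda}(\xi)+\lambda c(\xi,\zeta)\big)\,d\pi\le P\phi_{f,\lambda}+\lambda s^p=R_s(f).$$
So $f(\zeta)=\phi_{f,\lambda}(\xi)+\lambda c(\xi,\zeta)\ge\max f-\lambda D^p$ holds $\pi$-almost surely. Define
$$u(\xi)=\int f(\zeta)\,K(\xi,d\zeta),\qquad v(\xi)=\int c(\xi,\zeta)\,K(\xi,d\zeta).$$

The variable $u$ lies $P$-almost surely in an interval of length $\lambda D^p$. By (6),
$$Pu=R_s(f)\ge R_w(f)+2\lambda\epsilon^2\ge a+2\lambda D^p/b.$$
Lemma B.1, applied to $-u$, shows that $\hat P_bu\ge a$ with probability at least $1/2$.

Next, $0\le v\le D^p$ and $Pv\le s^p$, so $\operatorname{Var}_Pv\le s^pD^p$. By Chebyshev's inequality, $\hat P_bv\le s^p+4s^{p/2}\epsilon$ with probability at least $15/16$. Hence
$$\mathcal C^-=\{Q:\ Qu\ge a,\ Qv\le(s^{p/2}+2\epsilon)^2\}$$
contains $\hat P_b$ with probability at least $7/16$.

For $Q\in\mathcal C^-$, the coupling $Q\otimes K$ gives
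$$w_Q^{p/2}\le s^{p/2}+2\epsilon\le w^{p/2}+3.5\,\epsilon.$$
If $p\ge2$, subadditivity of $x^{2/p}$ yields $w_Q\le w+3.5Db^{-1/p}$. If $p\le2$, the map $x^{2/p}$ is $2D^{1-p/2}$-Lipschitz on $[0,D^{p/2}]$, which yields $w_Q\le w+7Db^{-1/2}$. ∎

**Proof of Theorem 3.1.** The case $n<32\ell$ follows from $\Delta\le D$. Otherwise, condition on the samples indexed by $A$ and fix $\gamma>0$. By Lemma A.1, choose $(f,a)$ at which
$$|w_P\wedge\bar\rho-w_{\hat P_A}\wedge\bar\rho|\ge\Delta(P,\hat P_A)-\gamma .$$
Take $\mathcal C=\mathcal C^+$ if the difference inside the absolute value is nonnegative, and $\mathcal C=\mathcal C^-$ otherwise.

The $16\ell$ blocks are independent, and each has its empirical distribution in $\mathcal C$ with probability at least $7/16$. By Hoeffding's inequality, fewer than $4\ell$ of them do so with probability at most
$$\exp\big(-2(3\ell)^2/(16\ell)\big)\le\delta.$$
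Outside this event, convexity of $\mathcal C$ provides $S\in\mathcal S$ with $\hat P_S\in\mathcal C$. Evaluating the profiles at $(f,a)$ gives
$$\Delta(\hat P_A,\hat P_S)\ge\Delta(P,\hat P_A)-\gamma-\eta.$$
Let $\gamma\downarrow0$ and integrate over the samples indexed by $A$. With probability at least $1-\delta$,
$$\Delta(P,\hat P_A)\le\max_{S\in\mathcal S}\Delta(\hat P_A,\hat P_S)+\eta .$$
The triangle inequality gives $\Delta(P,\hat P_n)\le\hat\rho_n$, and the other statements follow from (2). ∎

## C Comparison with the oracle

### C.1 Proof of Theorem 3.2(a)

If $n<32\ell$, then $D\le6\eta_n$ and the bound is immediate. Otherwise $b\ge n/(64\ell)$, so the last term of (3) is at most $56\eta_n$.

Formula (3) involves at most $\binom{16\ell}{4\ell}+2\le(4e)^{4\ell}+2\le e^{10\ell}$ empirical distributions. Each is built on between $n/16$ and $n$ samples. By a union bound, with probability at least $1-e^{-\ell}\ge1-\delta$, all of them are within $\max_k\rho_k^\star(P,e^{-11\ell})$ of $P$. The triangle inequality concludes. ∎

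### C.2 Linearization

Let $\bar\rho=\infty$ and $r>0$. Define
$$\mathcal B=\{Q:\Delta(P,Q)\le r\},\qquad \mathcal K=(\mathcal B-\mathcal B)+\{\mu:\|\mu\|_\Psi\le r^p\}.$$
In the space of finite signed measures of zero mass, $\mathcal K$ is symmetric and absorbing. It is convex by Lemma A.2. Its gauge $\|\cdot\|_{\mathcal K}$ is therefore a seminorm, and $\|\mu\|_{\mathcal K}\le r^{-p}\|\mu\|_\Psi$.

**Lemma C.1.** *If $\Delta(P,Q)\le r$, then $\|Q-P\|_{\mathcal K}\le1$. If $\|Q-P\|_{\mathcal K}<M$, then $\Delta(P,Q)\le3p(M+1)r$.*

*Proof.* The first claim holds because $P\in\mathcal B$. For the second, write $Q-P=M(Y_1-Y_2+\mu)$ with $Y_1,Y_2\in\mathcal B$ and $\|\mu\|_\Psi\le r^p$. Let $\theta=1/(M+1)$ and consider
$$Q_1=\theta Q+(1-\theta)P,\qquad Q_2=\theta Q+(1-\theta)Y_2,\qquad Q_3=\theta P+(1-\theta)Y_1 .$$
Lemma A.2 gives $\Delta(Q_1,Q_2)\le r$ and $\Delta(Q_3,P)\le r$. Since $Q_2-Q_3=(1-\theta)\mu$, Lemma A.1 gives $\Delta(Q_2,Q_3)\le r$. Using Lemma A.2 once more,
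$$\Delta(Q,P)\le\Delta(Q,Q_1)+3r\le(1-\theta)^{1/p}\Delta(Q,P)+3r .$$
The claim follows from $(1-\theta)^{1/p}\le1-\theta/p$. ∎

### C.3 Proof of Theorem 3.2(b)

Take $r=\max\{\rho_n^\star(P,2\delta),Dn^{-1/p}\}$ in Section C.2, and put
$$S_k=\frac1n\sum_{i\le k}(\delta_{\xi_i}-P),\qquad S^*=\max_{k\le n}\|S_k\|_{\mathcal K}.$$
Each increment has seminorm at most $D^p/(nr^p)\le1$. By equicontinuity of $\Psi$, the map $\xi\mapsto\delta_\xi-P$ is continuous for this seminorm. After quotienting by the kernel and completing, the increments are thus i.i.d. vectors in a separable Banach space.

Lemma C.1 gives $\Pr(\|S_n\|_{\mathcal K}>1)\le2\delta$. By (T2) and $\delta\le1/20$,
$$\Pr(S^*>30)\le18\delta\le\delta^{1/30}.$$
At the first time that $\|S_k\|_{\mathcal K}$ exceeds $30$, it is at most $31$, and the later increments are independent of the past. Therefore
$$\Pr(S^*>31+t)\le\Pr(S^*>30)\Pr(S^*>t)\qquad\text{for all }t\ge0.$$
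Iterating, and using $\ell\le\frac32\log(1/\delta)$, we obtain
$$\Pr(S^*>31\cdot510)\le\delta^{17}\le e^{-11\ell}.$$

Outside this event, every $k\in[n/16,n]$ satisfies $\|\hat P_k-P\|_{\mathcal K}\le16S^*<2^{18}$. By Lemma C.1,
$$\rho_k^\star(P,e^{-11\ell})\le3p(2^{18}+1)\,r .$$
Since $Dn^{-1/p}\le\eta_n$, part (a) gives the result. ∎

### C.4 Proof of Proposition 3.3

Use the cost $c=\mathbf 1_{\xi\ne\zeta}$. For a nonempty set $S$, we then have $R^Q_\rho(\mathbf 1_S)=\min\{1,Q(S)+\rho^p\}$.

(a) Let $\Xi=\{0,1\}$, $\mathcal F=\{\mathbf 1_{\{1\}}\}$ and $P=\delta_0$. The oracle margin is zero. Under a Bernoulli law with parameter $q<1-\delta^{1/n}$, the all-zero sample has probability greater than $\delta$. Honesty therefore forces $r_n^p\ge q$ on that sample.

(b) Let $P$ be uniform on $N^2$ points, and let $\mathcal F$ consist of the indicators of nonempty sets of at most $N$ points. Since $Pf\le1/N$ for every $f$, (1) holds with $r=N^{-1/p}$.

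Now sample from the uniform law on a set $T$ of size $N$. The unobserved part of $T$ has mass at least $1-n/N$, so honesty forces $r_n^p\ge1-n/N$ with probability at least $1-\delta$. Average over a uniformly random $T$. Conditionally on having no repeated point, the sample has the same law as under $P$. Repetitions have probability at most $n^2/(2N)$ under both laws, so their total variation distance is at most $n^2/N$. ∎

## D Below and above the critical radius

Put $B=\sup_{f}\|f\|_\infty$, which is finite under Assumption 2.

### D.1 Relations between the assumptions

**Lemma D.1.** *Let Assumption 4 hold, with $H$-Lipschitz gradients. Let $U$ be an open neighborhood of $\operatorname{supp}P$ in $\Xi$, at positive distance from $\partial\Xi$. For every $\sigma>0$, there is $\rho_0>0$ such that*
$$\rho\sqrt{2Q(\mathbf 1_U\|\nabla f\|^2)}-H\rho^2\le R^Q_\rho(f)-Qf\le\rho\sqrt{2Q\|\nabla f\|^2}+H\rho^2$$
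*whenever $f\in\mathcal F$, $\rho\le\rho_0$ and $Q(\mathbf 1_U\|\nabla f\|^2)\ge\sigma^2$.*

*Proof.* We have $|f(\zeta)-f(\xi)-\langle\nabla f(\xi),\zeta-\xi\rangle|\le Hc(\xi,\zeta)$. The upper bound follows by Cauchy–Schwarz. For the lower bound, transport $\xi$ to $\xi+t\mathbf 1_U(\xi)\nabla f(\xi)$, with $t=\rho\sqrt{2/Q(\mathbf 1_U\|\nabla f\|^2)}$. This map costs $\rho^2$, and it stays in $\Xi$ when $\rho_0$ is small enough. ∎

Taking $Q=P$ shows that Assumption 4 implies Assumption 3. It also implies $\rho_c>0$, since $\max f-R_\rho(f)\ge\alpha\rho_0-L\rho$ for $\rho\le\rho_0$.

The second item of AIM's Assumption 5 gives (4) with $\beta=2$ within a fixed distance of $\arg\max f$. Its first item and the boundedness of $\Xi$ extend (4) to the rest of $\Xi$.

The critical radius of AIM is $\rho_c'=\inf_fw_P(f,\max f)$. We have $R_\rho(f)<\max f$ exactly when $\rho<w_P(f,\max f)$, so $\rho_c\le\rho_c'$. Conversely, let $\rho<\rho_c'$.

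- If $\mathcal F$ is compact, the positive continuous function $f\mapsto\max f-R_\rho(f)$ has a positive minimum.
- Under (4), Minkowski's inequality gives $Q\operatorname{dist}(\cdot,\arg\max f)^2\ge2(\rho_c'-\rho)^2$ whenever $W(P,Q)\le\rho$. Jensen's inequality then bounds $\max f-Qf$ uniformly from below.

In both cases $\rho_c=\rho_c'$.

### D.2 Proof of Theorem 3.4(a)

*Step 1: a lower bound on the slope.* Let $\gamma=\inf_f(\max f-R_{\bar\rho}(f))>0$. Take $0<\rho\le\bar\rho$ and $\lambda\in\Lambda_P(f,\rho)$. Inequality (6) with $s=D$ gives $\lambda\ge\gamma/D^p$.

If $p>1$, put $M=2L/\alpha$. When $M\rho\le\rho_0$, inequality (6) with $s=M\rho$ gives
$$\lambda M^p\rho^p\ge\alpha M\rho-L\rho=L\rho.$$
Combining the two bounds, $\lambda\rho^{p-1}\ge\kappa$ for some $\kappa>0$ independent of $f$ and $\rho$. A further use of (6) yields
$$R_\rho(f)-R_s(f)\ge\lambda(\rho^p-s^p)\ge\kappa(\rho-s),\qquad 0\le s\le\rho\le\bar\rho. \tag{8}$$

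*Step 2: concentration.* Let $E_n=\sup_{f,\lambda}|(\hat P_n-P)\phi_{f,\lambda}|$. By (5), $|\hat R_\rho(f)-R_\rho(f)|\le E_n$ for all $f$ and $\rho$. So (8) gives $\Delta(P,\hat P_n)\le E_n/\kappa$.

For $g$ in an $\varepsilon$-net of $\mathcal F$, the functions $\phi_{g,\lambda}$ decrease in $\lambda$ and lie in $[-B,B]$. We include their limit as $\lambda\to\infty$. Split $[0,\infty]$ into at most $1+4B^2/\varepsilon^2$ intervals on which the continuous function $P\phi_{g,\lambda}$ drops by at most $\varepsilon^2/(2B)$. The endpoint functions form brackets of $L^2(P)$-size at most $\varepsilon$.

Since $\|\phi_{f,\lambda}-\phi_{g,\lambda}\|_\infty\le\|f-g\|_\infty$, the whole family is covered by $(1+4B^2/\varepsilon^2)N(\varepsilon,\mathcal F)$ brackets of size $3\varepsilon$. By Assumption 2 and (T3), $E_n\le C\sqrt{\ell/n}$ with probability at least $1-\delta$. ∎

### D.3 Upper bounds in Theorem 3.4(b) and (c)

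Write $\Delta_{\bar\rho}$ to display the bound on the radii, and put $\rho_1=\rho_c/2$. If one of two profile values $w,w'$ exceeds $\rho_1$, then $|w-w'|\le|w^2-w'^2|/\rho_1$. Lemma A.1 thus gives
$$\Delta_\infty(P,\hat P_n)\le\Delta_{\rho_1}(P,\hat P_n)+\|\hat P_n-P\|_\Psi/\rho_1 .$$
Part (a) controls the first term, and we bound the second with (T3), each at level $\delta/2$. With $t=1/\lambda$,
$$\psi_{f,1/t}(\xi)=\max_\zeta\{t(f(\zeta)-\max f)-c(\xi,\zeta)\}.$$

For (b), this maximum is at least $-D^2$. By (4), a maximizer therefore satisfies $t\gamma_0\operatorname{dist}(\zeta,\arg\max f)^\beta\le D^2$. Since $c$ is Lipschitz,
$$0\le\psi_{f,1/t}(\xi)+\min_{\zeta\in\arg\max f}c(\xi,\zeta)\le Ct^{-1/\beta}.$$
Up to an error $\varepsilon$, we may thus restrict to $t\le(C/\varepsilon)^\beta$. Moreover,
$$\|\psi_{f,1/t}-\psi_{g,1/t'}\|_\infty\le2t\|f-g\|_\infty+2B|t-t'|.$$
So $\Psi$ has polynomial covering numbers, and (T3) gives $\|\hat P_n-P\|_\Psi\le C\sqrt{\ell/n}$.

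For (c), each function $\psi(\xi)+\frac12\|\xi\|^2$ is a maximum of affine functions with slopes in $\Xi$. These functions are convex, uniformly Lipschitz and uniformly bounded on a cube containing $\Xi$. By (T4) and (T3), with the integral truncated at the order $n^{-2/d}$, we get $\|\hat P_n-P\|_\Psi\le C(n^{-2/d}+\sqrt{\ell/n})$. ∎

### D.4 Lower bound in Theorem 3.4(c)

*Step 1: the model.* Let $\Xi$ be the centered closed ball of radius $d+2$. Choose $\xi_0$ of norm $d+1$, and set
$$P=\tfrac12\operatorname{Unif}([0,1]^d)+\tfrac12\delta_{\xi_0}.$$
Let $f_0(\xi)=0$ if $\|\xi\|\le d$, and $f_0(\xi)=-\exp(-1/(\|\xi\|^2-d^2))$ otherwise.

For each $m\ge1$, divide $[0,1]^d$ into cells of side $1/m$. Enumerate as $U_1,U_2,\dots$ all nonempty unions of open cells of a common grid. Choose smooth functions $g_j\ge0$ with $\{g_j>0\}=U_j$. Choose nonzero smooth functions $\chi_j\ge0$ with disjoint compact supports in $(0,1)$, scaled so that $\chi_j(\theta)g_j(\xi)$ has $C^j$-norm at most $2^{-j}$. The family
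$$f_\theta=f_0-\sum_j\chi_j(\theta)g_j,\qquad\theta\in[0,1],$$
is jointly $C^\infty$, and $\nabla f_\theta(\xi_0)=\nabla f_0(\xi_0)\neq0$. It is therefore compact and satisfies Assumptions 2 and 4.

*Step 2: the profiles.* Every $f_\theta$ has maximum $0$. Its maximizers form the ball of radius $d$, with $U_j$ removed if $\chi_j(\theta)>0$. Let $h_m$ be the squared distance to the cell boundaries of the $m$-th grid, extended by zero outside the cube. Suppose that $\chi_j(\theta)>0$ and that $U_j$ belongs to this grid. For every $Q$ carried by $\operatorname{supp}P$,
$$2w_Q(f_\theta,0)^2=Q(\{\xi_0\})+Q(h_m\mathbf 1_{U_j}).$$
The last term is absent when $f_\theta=f_0$, so $\rho_c=1/2$.

*Step 3: the occupied cells.* Take $m=\lceil(4n)^{1/d}\rceil$. Then $v=Ph_m$ has order $n^{-2/d}$. Choose $U_j$ to be the union of the open cells that contain a sample, which is nonempty with probability tending to one. It uses at most a quarter of the cells, so
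$$2w_P(f_\theta,0)^2\le\tfrac12+\tfrac v4,\qquad 2w_{\hat P_n}(f_\theta,0)^2=\hat P_n(\mathbf 1_{\{\xi_0\}}+h_m).$$
The last expression has mean $\frac12+v$ and variance at most $1/n$. Since $d\ge5$, we have $\sqrt n\,v\to\infty$. By Chebyshev's inequality, it is at least $\frac12+\frac{3v}4$ with probability tending to one.

On this event, for any fixed $\bar\rho>1/2$ and large $n$, Lemma A.1 gives
$$\Delta(P,\hat P_n)\ge\sqrt{\tfrac14+\tfrac{3v}8}-\sqrt{\tfrac14+\tfrac v8}\ge\frac v8 .$$
This proves the lower bound. The empirical profile is the larger of the two, so it is (1) that fails for smaller margins. ∎

## E The limit law

We begin with the first assertion of Theorem 3.5. The statistic $\tilde\rho_n$ is lower semicontinuous in the sample, hence measurable. With probability at least $1-\delta/n$, it is at least $\rho_n^\star(P,\delta-\delta/n)$. A union bound gives its validity.

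From now on, Assumptions 2 and 4 hold and $0<\bar\rho<\rho_c$. By Arzelà–Ascoli, uniform convergence of losses implies uniform convergence of their gradients. Passing to the closure of $\mathcal F$ thus preserves the assumptions. It changes neither $\Delta$ nor $\rho_c$, because $R^Q_\rho(f)$ is $1$-Lipschitz in $f$. We may therefore take $\mathcal F$ compact.

Set $\mathcal T=\mathcal F\times[0,\infty]$, $\phi_{f,\infty}=f$ and $\kappa_f=\sqrt{2P\|\nabla f\|^2}$. The losses are uniformly Lipschitz, so
$$0\le\phi_{f,\lambda}-f\le C/\lambda,\qquad\|\phi_{f,\lambda}-\phi_{g,\lambda'}\|_\infty\le\|f-g\|_\infty+D^2|\lambda-\lambda'|.$$
Hence $\phi$ maps the compact space $\mathcal T$ continuously into $C(\Xi)$. Its image can be covered by $C(1+\varepsilon^{-2})N(\varepsilon,\mathcal F)$ balls of radius $3\varepsilon$, so it has a finite entropy integral.

### E.1 Stability of the multipliers

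**Lemma E.1.** *Let $Q_k\Rightarrow P$, $f_k\to f$ in $\mathcal F$, and $0<\rho_k\to\rho<\rho_c$. Let $\lambda_k\in\Lambda_{Q_k}(f_k,\rho_k)$.*

*(i) If $\rho>0$, then $(\lambda_k)$ is bounded, and its limit points lie in $\Lambda_P(f,\rho)\subset(0,\infty)$.*

*(ii) If $\rho=0$, then $2\lambda_k\rho_k\to\kappa_f$.*

*Proof.* (i) We have $\lambda_k\rho_k^2\le2B$, and optimality passes to the limit by continuity of $\phi$. A zero multiplier would give $R_\rho(f)=\max f$, contradicting $\rho<\rho_c$.

(ii) Since $Q_k(U)\to1$, Lemma D.1 shows that, for every $t>0$,
$$\big(R^{Q_k}_{t\rho_k}(f_k)-R^{Q_k}_{\rho_k}(f_k)\big)/\rho_k\to(t-1)\kappa_f .$$
By (6), the left side is at most $\lambda_k\rho_k(t^2-1)$. Thus $\liminf\lambda_k\rho_k\ge\kappa_f/(t+1)$ for $t>1$, and $\limsup\lambda_k\rho_k\le\kappa_f/(t+1)$ for $t<1$. Let $t\to1$. ∎

For $z\in C(\mathcal T)$ and $0<s<\rho_c$, define
$$\|z\|_s=\sup\Big\{\frac{|z(f,\lambda)|}{2\lambda\rho}:\ f\in\mathcal F,\ 0<\rho\le s,\ \lambda\in\Lambda_P(f,\rho)\Big\}.$$
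By Lemma E.1 and compactness, the denominators are bounded away from zero, so this is a continuous seminorm. Letting $\rho\to0$ shows that $\|z\|_s\ge|z(f,\infty)|/\kappa_f$ for every $f$.

Let $V$ be the closed subspace of those $z\in C(\mathcal T)$ such that $z(f,\cdot)$ is affine on every interval $\Lambda_P(f,\rho)$.

### E.2 Differentiating the margin

**Lemma E.2.** *Let $Q_n\Rightarrow P$ and $Q_n'\Rightarrow P$. Suppose that $z_n(f,\lambda)=\sqrt n\,(Q_n'-Q_n)\phi_{f,\lambda}$ converges in $C(\mathcal T)$ to some $z\in V$. Then*
$$\sup_{s<\bar\rho}\|z\|_s\le\liminf_n\sqrt n\,\Delta(Q_n,Q_n')\le\limsup_n\sqrt n\,\Delta(Q_n,Q_n')\le\|z\|_{\bar\rho}.$$

*Proof. Upper bound.* Let $Q_{n,t}=(1-t)Q_n+tQ_n'$ for $t\in[0,1]$. By Lemma E.1 and compactness, for large $n$, all multipliers of these distributions at radii in $(0,\bar\rho]$ are positive.

Fix such an $n$ and a pair $(f,a)$, and put $w(t)=w_{Q_{n,t}}(f,a)$. By Lemma A.1, $w^2$ is Lipschitz. Suppose that $0<w(t)<\bar\rho$, and let $\lambda\in\Lambda_{Q_{n,t}}(f,w(t))$. By continuity, the robust risk around $Q_{n,t}$ at radius $w(t)$ equals $a$. So the inequality
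$$w(t')^2\ge(a-Q_{n,t'}\phi_{f,\lambda})/\lambda,$$
which holds for all $t'$ by (7), is an equality at $t'=t$. At almost every such $t$, it follows that
$$\sqrt n\,w'(t)=-\frac{z_n(f,\lambda)}{2\lambda w(t)}.$$

If $w(0)\wedge\bar\rho$ and $w(1)\wedge\bar\rho$ differ, there is an interval on which $w$ passes from one value to the other while staying strictly between them. Integrating over that interval and using Lemma A.1 gives
$$\sqrt n\,\Delta(Q_n,Q_n')\le\sup\Big\{\frac{|z_n(f,\lambda)|}{2\lambda\rho}:\ t\in[0,1],\ f\in\mathcal F,\ 0<\rho\le\bar\rho,\ \lambda\in\Lambda_{Q_{n,t}}(f,\rho)\Big\}.$$
Take near-maximizers, and pass to a subsequence along which $(f,\rho,\lambda)$ converges. By Lemma E.1, the ratios converge either to a ratio in the definition of $\|z\|_{\bar\rho}$, or to $|z(f,\infty)|/\kappa_f$. Both are at most $\|z\|_{\bar\rho}$.

*Lower bound.* Fix $f$ and $0<\rho<\bar\rho$. Suppose first that $\Lambda_P(f,\rho)=\{\lambda\}$. For $r\in\mathbb R$, put $s_n=\rho+r/\sqrt n$, and take $\lambda_n\in\Lambda_{Q_n}(f,\rho)$ and $\lambda_n'\in\Lambda_{Q_n'}(f,s_n)$. By (5),
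$$\lambda_n'\sqrt n(s_n^2-\rho^2)+z_n(f,\lambda_n')\le\sqrt n\big(R^{Q_n'}_{s_n}(f)-R^{Q_n}_\rho(f)\big)\le\lambda_n\sqrt n(s_n^2-\rho^2)+z_n(f,\lambda_n).$$
By Lemma E.1, both bounds converge to $2\lambda\rho r+z(f,\lambda)$.

If $z(f,\lambda)\ne0$, choose $r$ of the opposite sign with $|r|<|z(f,\lambda)|/(2\lambda\rho)$. One of the inequalities in (2) then fails for the margin $|r|/\sqrt n$ and all large $n$. Therefore
$$\liminf_n\sqrt n\,\Delta(Q_n,Q_n')\ge\frac{|z(f,\lambda)|}{2\lambda\rho}. \tag{9}$$

It remains to treat nonunique multipliers. By (6), a multiplier at a larger radius is at most any multiplier at a smaller radius. The intervals $\Lambda_P(f,\rho)$ thus have disjoint interiors, and all but countably many are singletons. By this monotonicity and Lemma E.1, the two endpoints of any such interval are limits of unique multipliers at nearby radii. So (9) holds at both endpoints.

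Since $z\in V$, the function $z(f,\lambda)/\lambda$ is affine in $1/\lambda$ on the interval. Its absolute value is largest at an endpoint, and (9) holds on the whole interval. ∎

### E.3 End of the proof of Theorem 3.5

*Step 1: the empirical process.* Let $Q_n\Rightarrow P$ be any deterministic sequence, and let $\hat Q_n$ be the empirical distribution of $n$ samples from $Q_n$. Put $z_n=\sqrt n(\hat Q_n-Q_n)\phi$.

By Hoeffding's inequality, the increments of $z_n$ are sub-Gaussian for the uniform distance between generators, whatever $Q_n$ is. The finite entropy integral makes $(z_n)$ tight in $C(\mathcal T)$ (van der Vaart and Wellner, 1996, Corollary 2.2.8). The covariances converge because the generators are continuous. By Lindeberg's theorem, $z_n\Rightarrow G$ in $C(\mathcal T)$.

*Step 2: the limit lies in $V$.* The function $\lambda\mapsto P\phi_{f,\lambda}$ is affine on $\Lambda_P(f,\rho)$. For $\lambda,\lambda'$ in this interval and $\theta\in[0,1]$, the function
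$$\theta\phi_{f,\lambda}+(1-\theta)\phi_{f,\lambda'}-\phi_{f,\theta\lambda+(1-\theta)\lambda'}$$
therefore has zero mean under $P$. It is continuous, and it is nonnegative by convexity in $\lambda$. So it vanishes on $\operatorname{supp}P$. For the constant sequence $Q_n=P$, this gives $z_n\in V$ almost surely. Since $V$ is closed, $G\in V$ almost surely.

*Step 3: convergence of the margin.* The function $s\mapsto\mathbb E\|G\|_s$ is finite and nondecreasing on $(0,\rho_c)$, so it has at most countably many discontinuities. At any other point $\bar\rho$, monotone convergence gives
$$\sup_{s<\bar\rho}\|G\|_s=\|G\|_{\bar\rho}=Z\qquad\text{almost surely.}$$
The pair $(\hat Q_n,z_n)$ converges in law to $(P,G)$. Skorokhod's representation theorem and Lemma E.2 now yield
$$\sqrt n\,\Delta(Q_n,\hat Q_n)\Rightarrow Z\qquad\text{for every sequence }Q_n\Rightarrow P. \tag{10}$$
The choice $Q_n=P$ gives the stated limit law.

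*Step 4: quantiles.* The support of the law of $G$ is a linear subspace, and $Z$ is a continuous function of $G$. The support of $Z$ is therefore an interval, so its quantile function is continuous on $(0,1)$. By (10),
$$\sqrt n\,\rho_n^\star(Q_n,\delta_n)\to q_\delta\qquad\text{whenever }Q_n\Rightarrow P\text{ and }\delta_n\to\delta .$$
Taking $Q_n=P$ gives the limit of the oracle margin. Almost surely $\hat P_n\Rightarrow P$, which gives the limit of the bootstrap quantile. On the same event, every sequence with $W(Q_n,\hat P_n)<\tau_n$ converges weakly to $P$. Choosing $Q_n$ to attain the supremum defining $\tilde\rho_n$ up to $1/n$, we obtain $\sqrt n\,\tilde\rho_n\to q_\delta$. ∎
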